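# Buy-at-Bulk Network Design with Many Levels of Protection

Claude

*Autonomous unpublished manuscript*

We study multi-commodity buy-at-bulk network design in undirected graphs, where every edge has its own sub-additive cost function and the $i$th demand pair must be routed on $r_i$ edge-disjoint paths. For every $\epsilon\in(0,1)$, we give a randomized algorithm that supplies each pair with $\lceil(1-\epsilon)r_i\rceil$ edge-disjoint paths, at $O(\epsilon^{-1}\log^{20}n)$ times the optimal cost of meeting the requirements in full. Here $n$ counts nodes, edges and pairs. The ratio depends on neither the requirements nor the demand values. In particular, requirements up to $k$ can be met exactly within a factor $O(k\log^{20}n)$.

We also show that some loss is unavoidable. With arbitrary requirements and demand values, the exact problem has no $2^{\log^{1-\gamma}n}$ approximation for any fixed $\gamma>0$, unless NP has quasi-polynomial time algorithms. Its natural relaxation has integrality gap $\Omega(\sqrt{k/\log k})$. Both lower bounds hold even if all demands join the same two nodes.

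*Key words:* buy-at-bulk; survivable network design; edge-disjoint paths; approximation algorithms; hardness of approximation

*MSC2000 Subject Classification:* Primary: 68Q25; Secondary: 90B18

## 1. Introduction.

Backbone networks are shaped by two opposing pressures. Bandwidth is cheaper in large quantities, which favors concentrating traffic on a few links. Links also fail, which favors sending each connection along several disjoint routes. Antonakopoulos, Chekuri, Shepherd and Zhang [2] introduced buy-at-bulk network design with protection to capture both. They treated two paths per demand and one cable type, and asked about general cost functions and higher connectivity. We address these two questions together, for edge-disjoint paths and with no bound on their number.

The formal problem is as follows. We are given an undirected multigraph $G=(V,E)$ and $h$ pairs $s_it_i$. Pair $i$ has a rational demand $\mathsf{dem}(i)>0$ and an integer requirement $r_i\ge1$. A solution chooses $r_i$ edge-disjoint $s_i$–$t_i$ paths for each $i$, and reserves bandwidth $\mathsf{dem}(i)$ on each of them. We assume that a solution exists, and write $k=\max_i r_i$ and $n=|V|+|E|+h$.

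We use the *non-uniform* cost model. Edge $e$ has a non-decreasing sub-additive function $f_e$ with $f_e(0)=0$, given by a value oracle. A solution that reserves a total of $b_e$ on each edge costs $\sum_e f_e(b_e)$. We denote the minimum cost by OPT. An essentially equivalent model is the *fixed + incremental* (FI) one, where $f_e(b)=c_e+\ell_eb$ for $b>0$. We call $c_e$ the fixed cost of $e$ and $\ell_e$ its length.

The two parents of this problem are well understood. Without protection, there is an $O(\log h)$ approximation for arbitrary demand values [15]. Without lengths, the problem is survivable network design, which Jain [19] approximates within a factor 2 however large the requirements are. One might therefore expect a poly-logarithmic ratio, independent of $k$, for the combination. We show that this expectation is false, and that it becomes true once each pair gives up an arbitrarily small constant fraction of its paths.

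### 1.1 Results.

Our first result (Theorem 2.2) is an algorithm that finds $\lceil(1-\epsilon)r_i\rceil$ edge-disjoint paths for every pair, at cost $O(\epsilon^{-1}\log^{20}n)\,\mathrm{OPT}$. Pairs with $r_i<1/\epsilon$ lose nothing. Taking $\epsilon=1/(k+1)$ thus gives a true $O(k\log^{20}n)$ approximation. The bounds hold against a natural linear program. We have not tried to optimize the exponents.

The algorithm rests on a rounding theorem for flows (Theorem 2.1). Suppose a fractional network $x$ supports a number of flows, one at a time. For any $\eta\in(0,1]$, we can buy a subgraph at $\eta^{-1}\mathrm{polylog}(n)$ times the cost of $x$ and move every flow into it. Each flow grows by at most an additive $\eta$ on each edge, and its length grows by a factor $O(\log^3n)$.

Our second result (Theorem 3.1) is that the exact problem cannot be approximated within $2^{\log^{1-\gamma}n}$ for any fixed $\gamma>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$. We also prove an unconditional integrality gap of $\Omega(\sqrt{k/\log k})$ (Theorem 3.2). In both constructions all pairs have the same two endpoints. The pairs have different requirements, and their demand values span an exponential range, with polynomially many bits.

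### 1.2 Overview of algorithmic ideas.

A rounding procedure for the unprotected problem can be repeated to give each pair many paths. These paths have poly-logarithmic congestion, so only a small fraction of them can be made disjoint. To lose only an $\epsilon$ fraction, we leave each pair's flow untouched on the edges that it uses heavily. The remaining flow consists of path segments, called *ears*, between endpoints of heavy edges. Ears are spread so thinly that a poly-logarithmic increase in their congestion is harmless.

The difficulty is that every pair has its own ears, while all pairs must share one purchase. We therefore make the purchase with a random procedure that connects any two node sets joined by enough short flow, without knowing the sets. No sparse network can serve all pairs of sets. However, the heavy edges and ears of one flow form a graph with a large minimum cut, and hence with few small cuts. A union bound covers those cuts. A duality argument then shows that they suffice to reroute all the ears with little added length.

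The random procedure must also handle all length scales at once, since a separate purchase per scale would make the ratio depend on the demand values. We use the same random clustering choices at every scale. As the length bound grows, each node changes cluster only a few times.

For the lower bounds, we force a flow to saturate selected edges, which makes those edges useless to one additional path. Adding more forced flow can either block an edge or unblock it. Successive demands between the same two nodes can thus be made to see unrelated subgraphs.

### 1.3 Related work.

Without protection, Awerbuch and Azar [3] treated uniform costs, and Chekuri et al. [6] gave the first poly-logarithmic ratio for non-uniform costs. Chekuri and Jain [7] rounded the natural relaxation, also for demands between sets, with a ratio that depends on the demand values. Filtser and Zuzic [12] sharpened the bound for sets. Gholami and Hajiaghayi [15] obtained $O(\log h)$ for pairs. Andrews [1] proved poly-logarithmic hardness.

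With protection, [2] gives an $O(1)$ approximation for the single-sink single-cable problem and an $O(\log^3h)$ approximation for its multi-commodity version. Chekuri and Korula [9] considered the single-sink problem with more general costs and fixed $k$. Gupta, Krishnaswamy and Ravi [16] obtained a poly-logarithmic ratio for uniform costs and two edge-disjoint paths. Chekuri and Jain [8] obtained one for non-uniform costs and two node-disjoint paths. Fault-tolerant hop-constrained problems are studied in [7, 12], for a single source with fixed $k$ and for general pairs with $k=2$.

Relaxed requirements have been used in problems without lengths. Chalermsook, Grandoni and Laekhanukit [5] gave a bicriteria algorithm for connectivity between sets, and Chen et al. [10] met those requirements exactly with a ratio polynomial in $k$. Hajiaghayi and Seddighin [18] obtained poly-logarithmic competitive ratios for online survivable network design with an $\epsilon$ loss in connectivity.

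We borrow several ideas. Buying large edges and capping their fractional value appears in [10]. Combining sampling with cut counting is due to Karger [20]. Metrics that mix cost and length are used in [17], and the stability of random clusterings under monotone changes is used in [13]. The tree rounding follows [5, 14], and the passage from cost to congestion follows Räcke [24]. Forced padding paths are standard in hardness proofs for node connectivity [23]. Geometrically spaced demands are used in [11] to express edge priorities.

## 2. Buy-at-bulk with nearly full protection.

Throughout, $\Lambda=\log_2n$, and we assume that $n$ exceeds a suitable absolute constant. For a flow $g$, let $|g_e|$ be the amount on edge $e$, and let $\ell(g)=\sum_e\ell_e|g_e|$. For an edge set or a walk, $c(\cdot)$ and $\ell(\cdot)$ denote total fixed cost and total length. The algorithm has three steps.

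- **Relaxation:** Pass to the FI model and solve a linear program.
- **Sampling:** Buy a set $H$ consisting of the edges with large fractional value and a number of random edge sets.
- **Routing:** For each pair separately, compute a minimum-length family of disjoint paths in $H$.

### 2.1 Relaxation.

Replace each edge $e=uv$ by two free edges $uu_e$ and $v_ev$, together with a bundle of parallel edges between the new nodes $u_e$ and $v_e$. The bundle has one edge for each value
$$\mu=2^a\,\mathsf{dem}(i),\qquad 1\le i\le h,\quad 0\le a\le\lceil\log_2h\rceil .$$
This edge has fixed cost $f_e(\mu)$ and length $f_e(\mu)/\mu$.

A positive load $b_e$ lies between $d$ and $hd$, where $d$ is the largest demand using $e$. So some $\mu$ lies in $[b_e,2b_e]$, and its edge carries the load at cost at most $2f_e(\mu)\le4f_e(b_e)$. Conversely, $f_e(b)\le(1+b/\mu)f_e(\mu)$ for every $\mu$. By sub-additivity, a solution in the new graph gives an original solution of no greater cost. The free edges ensure that edge-disjointness is preserved.

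Since $n$ grows only polynomially, we work in the FI model from now on. Its natural relaxation is
$$
\begin{aligned}
\mathsf{LP}:\quad\min\ \ &\sum_e c_ex_e+\sum_i\mathsf{dem}(i)\,\ell(g^i)\\
\text{s.t.}\ \ & g^i\text{ is an }s_i\text{–}t_i\text{ flow of value }r_i &&\forall i,\\
&|g^i_e|\le x_e\le1&&\forall i,\ e\in E.
\end{aligned}
$$

Sections 2.2 and 2.3 prove the following statement.

**Theorem 2.1** *Given a feasible solution $(x,g^1,\dots,g^h)$ of* LP *and $\eta\in(0,1]$, one can find in expected polynomial time a set $H\subseteq E$ and $s_i$–$t_i$ flows $\hat g^i$ of value $r_i$ in $H$ such that, for all $i$ and $e$,*
$$c(H)=O(\Lambda^{20}/\eta)\;c\cdot x,\qquad |\hat g^i_e|\le|g^i_e|+\eta,\qquad \ell(\hat g^i)=O(\Lambda^3)\,\ell(g^i).$$

### 2.2 Sampling.

The next lemma supplies the random edge sets. Only its statement is needed for the rest of the algorithm, so we prove it in Section 2.5.

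**Lemma 2.1** *There are $\alpha=O(\Lambda^8)$, $\beta=O(\Lambda^3)$ and a constant $p_0>0$ with the following property. Given capacities $y\in\mathbb Q_{\ge0}^E$ and a finite set $\mathcal L\subset\mathbb Q_{\ge0}$, one can sample in polynomial time a set $S\subseteq E$ such that:*

*(a) $\Pr[e\in S]\le\alpha y_e$ for every edge $e$.*

*(b) Let $A,B\subseteq V$ be disjoint and let $\lambda\in\mathcal L$. If $y$ supports a unit flow from $A$ to $B$ on paths of length at most $\lambda$, then with probability at least $p_0$ the set $S$ contains an $A$–$B$ path of length at most $\beta\lambda$.*

We may assume $\alpha,\beta\ge1$. Define
$$\alpha'=4\alpha/p_0,\qquad Q=\lceil\Lambda\rceil+3,\qquad \theta=\frac{\eta}{18Q\alpha'},\qquad y_e=\min\{1,x_e/\theta\},$$
and let $K$ be the least power of two that is at least $32Q$.

Cancel the cycles in each $g^i$, and decompose it into at most $n$ simple paths. An edge is *heavy* for pair $i$ if $|g^i_e|\ge\theta$. The *ports* of pair $i$ are $s_i$, $t_i$ and the endpoints of its heavy edges. Cut each flow path at every port. Each resulting segment is either a single heavy edge or a path with no heavy edge. Segments of the second kind are the *ears*.

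The *skeleton* $\Gamma_i$ is a weighted multigraph on the ports. It contains each heavy edge, with weight 1. It also contains one edge for each ear, joining the ends of the ear, with weight equal to the flow on the ear divided by $\theta$. Skeleton edges inherit their lengths from $G$.

**Proposition 2.1** *For every pair $i$:*

*(a) The ears through an edge $e$ have total weight at most $y_e$. Hence all ears have total weight at most $n$.*

*(b) The sum of weight times length over the edges of $\Gamma_i$ is at most $\ell(g^i)/\theta$.*

*(c) Every cut of $\Gamma_i$ has weight at least 1.*

*Proof.* An edge on an ear has $|g^i_e|\le\min\{\theta,x_e\}$, which gives (a). A heavy edge has weight $1\le|g^i_e|/\theta$, which gives (b). For (c), take a port $v$ that the cut separates from $s_i$. The flow paths containing $v$ carry at least $\theta$, and each crosses the cut by a heavy edge or an ear. So either a heavy edge crosses, or the crossing ears carry flow at least $\theta$. □

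Let $\mathcal L$ be the set of lengths of all ears of all pairs, so $|\mathcal L|\le n^3$. For each integer power of two $\varphi\in[1/K,n]$, draw
$$M_\varphi=\lceil C K\varphi\Lambda\rceil$$
independent samples from Lemma 2.1 with capacities $y/\varphi$, where $C$ is a large constant. Let $H$ consist of all sampled edges and all edges with $x_e\ge\theta$. In particular, $H$ contains every heavy edge. There are $O(\Lambda)$ values of $\varphi$, so
$$\mathbb E\,c(H)\le\Big(1+\sum_\varphi\frac{\alpha M_\varphi}{\varphi}\Big)\,c\cdot y=O(\Lambda^3\alpha/\theta)\;c\cdot x=O(\Lambda^{20}/\eta)\;c\cdot x.\tag{1}$$

A *test* consists of a pair $i$, a length $\lambda\in\mathcal L$, one of the values $\varphi$, and disjoint non-empty sets $A,B$ of ports of $i$, subject to two conditions:

- the cuts of $\Gamma_i$ defined by $A$ and by $B$ each have weight at most $K\varphi$;
- the ears of length at most $\lambda$ that join $A$ to $B$ have total weight at least $\varphi$.

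We say that $H$ *passes* the test if, with unit edge capacities, it supports an $A$–$B$ flow of value $\varphi/\alpha'$ on paths of length at most $\beta\lambda$.

**Lemma 2.2** *With probability at least $3/4$, the set $H$ passes every test.*

*Proof.* We use the cut counting theorem [21]. In a weighted graph with at most $n$ nodes and minimum cut at least 1, there are at most $n^{2w}$ cuts of weight at most $w$, for every positive integer $w$.

Fix $\varphi$, and note that $K\varphi$ is a positive integer. By Proposition 2.1(c), there are at most $4n^{4+4K\varphi}$ tests with this value of $\varphi$. For each of them, Proposition 2.1(a) shows that $y/\varphi$ supports a unit $A$–$B$ flow on paths of length at most $\lambda$. By Lemma 2.1(b) and a Chernoff bound, at least $p_0M_\varphi/2$ samples contain an $A$–$B$ path of length at most $\beta\lambda$, except with probability
$$\exp(-p_0M_\varphi/8)\le n^{-10K\varphi}.$$

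Since $y_e\le1$, an edge lies in at most $\alpha M_\varphi/\varphi$ samples in expectation. It lies in more than $2\alpha M_\varphi/\varphi$ samples with probability at most $\exp(-\alpha M_\varphi/(3\varphi))\le n^{-10}$.

A union bound excludes all these events, for all $\varphi$, with probability at least $3/4$. Given a test, take one suitable path from each successful sample and send $\varphi/(2\alpha M_\varphi)$ along it. No edge carries more than 1, and the total flow is at least $p_0\varphi/(4\alpha)=\varphi/\alpha'$. □

### 2.3 Routing.

Assume that $H$ passes every test. Fix a pair $i$, and put $L=\ell(g^i)$. For a potential $\pi:V\to\mathbb R$, define
$$\Phi(\pi)=\sum_{e=uv\in H}\big(|\pi(u)-\pi(v)|-\ell_e\big)^+ .$$
The *jump* of a skeleton edge is the absolute difference of $\pi$ at its ends. Let $\Psi(\pi)$ be the sum of weight times jump over all edges of $\Gamma_i$.

**Lemma 2.3** *Every potential satisfies $\Psi(\pi)\le18Q\alpha'\,\Phi(\pi)+16\beta L/\theta$.*

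*Proof.* Write $\Psi=\Psi(\pi)$ and $\Phi=\Phi(\pi)$, and assume $\Psi>0$. Let $w(t)$ be the weight of the skeleton edges joining ports with $\pi\le t$ to ports with $\pi>t$. Then $\int w(t)\,dt=\Psi$. Moreover, $w(t)\ge1$ whenever both sets of ports are non-empty. Hence no jump exceeds $\Psi$.

By Proposition 2.1(a), ears with jump at most $\Psi/(4n)$ contribute at most $\Psi/4$. Every other ear has jump in $[2J,4J)$ for one of the values $J=\Psi/2^j$, $1\le j\le Q$. Call such an ear *short* if its length is at most $J/(2\beta)$, and *long* otherwise.

The jump of a long ear is at most $8\beta$ times its length. The jump of a heavy edge is at most its length plus its term in $\Phi$. By Proposition 2.1(b), long ears and heavy edges together contribute at most $\Phi+8\beta L/\theta$.

It remains to bound the contribution $\Psi_J$ of the short ears for a fixed $J$. Let $A_t$ be the set of ports with $\pi>t+J$, and $B_t$ the set of ports with $\pi\le t$. Let $\psi(t)$ be the weight of those short ears for $J$ that join $A_t$ to $B_t$. An ear with jump $z\ge2J$ is counted for an interval of $t$ of length $z-J\ge z/2$. Therefore
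$$\Psi_J\le2\int\psi(t)\,dt.\tag{2}$$

Call $t$ *weak* if $\psi(t)\le2\big(w(t)+w(t+J)\big)/K$. The integral of $\psi$ over weak $t$ is at most $4\Psi/K$.

Suppose $t$ is not weak. Then $A_t$ and $B_t$ are non-empty. Let $\varphi$ be the power of two in $(\psi(t)/2,\psi(t)]$. Both $w(t)$ and $w(t+J)$ lie between 1 and $K\varphi$, and $\varphi\le n$. Hence $A_t$, $B_t$ and $\varphi$ form a test, where $\lambda$ is the greatest length of a short ear for $J$.

So $H$ has a unit-capacity flow of value $\varphi/\alpha'$ from $A_t$ to $B_t$, on paths of length at most $J/2$. Let $\pi_t$ be $\pi$ truncated to the interval $[t,t+J]$. Along each flow path $\pi_t$ changes by $J$, so the edges of the path contribute at least $J/2$ to $\Phi(\pi_t)$. Summing over the flow gives
$$\Phi(\pi_t)\ge\frac{\varphi J}{2\alpha'}\ge\frac{\psi(t)J}{4\alpha'}.\tag{3}$$

We next claim that
$$\int\Phi(\pi_t)\,dt\le J\Phi.\tag{4}$$
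For $e=uv\in H$, take the interval between $\pi(u)$ and $\pi(v)$, and shorten it by $\ell_e$ to get an interval $I_e$, possibly empty. The term of $e$ in $\Phi$ is $|I_e|$. Its term in $\Phi(\pi_t)$ is at most $|I_e\cap[t,t+J]|$, which integrates to $J|I_e|$. This proves (4).

Combining (2), (3) and (4) gives $\Psi_J\le8\Psi/K+8\alpha'\Phi$. Since $K\ge32Q$, adding all contributions yields
$$\Psi\le\frac\Psi4+\Phi+\frac{8\beta L}\theta+\frac\Psi4+8Q\alpha'\Phi .$$
The lemma follows. □

*Proof of Theorem 2.1.* Let $\sigma(v)$ be the net outflow at node $v$ of the part of $g^i$ that lies on non-heavy edges. Consider flows in $H$ with net outflows $\sigma$ and capacity $\eta$ on every edge. By linear programming duality, their minimum length is
$$\sup_\pi\Big\{\sum_v\sigma(v)\pi(v)-\eta\,\Phi(\pi)\Big\},$$
and such a flow exists if the supremum is finite.

The non-heavy part of $g^i$ is the sum of its ears. So $\sum_v\sigma(v)\pi(v)\le\theta\Psi(\pi)$. By Lemma 2.3 and the choice of $\theta$, this is at most $\eta\Phi(\pi)+16\beta L$. Hence the required flow exists and has length at most $16\beta L$. Adding it to the heavy part of $g^i$ gives $\hat g^i$.

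By (1), Markov's inequality and Lemma 2.2, all the claimed bounds hold with probability at least $1/2$. They can be checked by minimum-cost flow computations, so we repeat until they do. □

### 2.4 From flows to disjoint paths.

Apply Theorem 2.1 to an optimal solution of LP, with $\eta=\epsilon/2$. Put
$$r_i'=\lceil(1-\epsilon)r_i\rceil=r_i-\lfloor\epsilon r_i\rfloor .$$
The flow $\hat g^i/(1+\eta)$ respects unit capacities. Its value is at least $r_i-\epsilon r_i/2\ge r_i'-\frac12$, because $z/2\le\lfloor z\rfloor+\frac12$ for all $z\ge0$.

Scale this flow down to value exactly $r_i'-\frac12$. By flow integrality, it is a convex combination of integral unit-capacity flows of values $r_i'-1$ and $r_i'$, all using edges in the same directions. Those of value $r_i'$ have total coefficient $1/2$. One of them therefore has length at most $2\ell(\hat g^i)$.

Thus a minimum-cost flow computation finds $r_i'$ edge-disjoint paths in $H$ of total length $O(\Lambda^3)\,\ell(g^i)$. Adding the fixed cost $c(H)$, we obtain:

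**Theorem 2.2** *Consider edge-disjoint protected buy-at-bulk with non-uniform edge costs and arbitrary demands and requirements. For every $\epsilon\in(0,1)$, one can find in expected polynomial time $\lceil(1-\epsilon)r_i\rceil$ edge-disjoint paths for every pair $i$, at total cost $O(\epsilon^{-1}\log^{20}n)\,\mathrm{OPT}$. In particular, the exact problem has an $O(k\log^{20}n)$ approximation, and the integrality gap of* LP *is $O(k\log^{20}n)$.*

**Remark 2.1** *If the input graph has maximum degree $\Delta\ge2$, the theorem holds for internally node-disjoint paths with an additional factor $\Delta$.* Add unit capacities to LP at the original nodes other than $s_i,t_i$, and take $\eta=\epsilon/\Delta$. The reduction in Section 2.1 preserves the degrees of these nodes. So $\hat g^i$ sends at most $1+\epsilon/2$ through each of them, and the argument above applies.

### 2.5 Proof of Lemma 2.1.

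Delete the edges with $y_e<1/(2n)$, and replace every other capacity by $\min\{1,2y_e\}$. A unit flow loses less than half of its value in the deletion, so the hypothesis of (b) is preserved. We may thus assume that $1/n\le y_e\le1$ for all $e$.

We first prove a version in which (a) is replaced by a cost bound. Given arbitrary positive prices $c$, we sample a set $S$ that satisfies (b) and has
$$\mathbb E\,c(S)\le\alpha_0\;c\cdot y,\qquad\alpha_0=O(\Lambda^8).\tag{5}$$
These prices are unrelated to the fixed costs of the instance. Normalize them so that $c\cdot y=1$.

**Clustering.** Let $\delta=1/(32\Lambda^2)$ and $\tau_a=2^a/n$. Let $I$ be the least integer with $\delta\tau_I\ge2$, so that $I+1\le2\Lambda$. For $0\le a\le I$ and $\lambda\in\mathcal L$, let $d_{a,\lambda}$ be the shortest-path distance under the edge weights
$$c_e/\tau_a+\delta\,\ell_e/\lambda .$$
For $\lambda=0$, the second term is 0 if $\ell_e=0$ and infinite otherwise. These distances are non-increasing in both $a$ and $\lambda$.

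For each $a$, choose a uniformly random order of $V$ and an independent uniformly random radius $\rho_a\in[1,2]$. *The same choices are used for every $\lambda$.* The *center* $z_{a,\lambda}(v)$ is the first node in the order whose $d_{a,\lambda}$-distance from $v$ is at most $\rho_a$. Call $v$ *padded for $\lambda$* if, for every $a$, all nodes within $d_{a,\lambda}$-distance $2\delta$ of $v$ have the same center as $v$.

*Claim 1. For fixed $v$ and $\lambda$, the node $v$ is padded with probability at least $3/4$.*

This is the standard analysis of [4]. Fix $a$, and let $z$ be the first node in the order within distance $\rho_a+2\delta$ of $v$. If its distance is at most $\rho_a-2\delta$, it is the center of every node within $2\delta$ of $v$. So for the $j$th nearest node to cause a failure, $\rho_a$ must lie in a given interval of length $4\delta$, and the node must precede the $j-1$ nearer ones. The total failure probability is at most
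$$(I+1)\sum_{j\le n}\frac{4\delta}{j}\le8\delta\Lambda^2=\frac14 .$$

The *label* of $v$ for $\lambda$ is the sequence $(z_{I,\lambda}(v),\dots,z_{0,\lambda}(v),v)$.

*Claim 2. As $\lambda$ ranges over $\mathcal L$, each node has $O(\Lambda^2)$ distinct labels in expectation, and always $O(n\Lambda)$.*

Fix $a$ and $\rho_a$. The ball of radius $\rho_a$ around $v$ only grows with $\lambda$. The center changes only when a new member precedes all previous members in the random order. For the $j$th member this has probability $1/j$. Summing over $j$ and $a$ proves the first bound. The second holds because each center changes at most $n$ times.

**The forest.** Form a rooted forest whose vertices are the non-empty prefixes of all labels. The parent of a prefix is obtained by dropping its last entry. A prefix ending with the entry $z_{a,\lambda}(v)$ has level $a$, and full labels are leaves of level $-1$. The forest has height $I+1$ and at most $n^3$ vertices.

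For a non-root vertex $\nu$ of level $a$, let $\lambda(\nu)$ be the least $\lambda$ for which $\nu$ is a prefix of some label, say that of $v$. Join the last entry of $\nu$ to the last entry of its parent by a walk $R_\nu$ through $v$. Use shortest paths for $d_{a,\lambda(\nu)}$ and $d_{a+1,\lambda(\nu)}$, omitting the first if $\nu$ is a leaf. Since radii are at most 2,
$$c(R_\nu)\le6\tau_a,\qquad \ell(R_\nu)\le4\lambda(\nu)/\delta.\tag{6}$$

Let $V_\nu$ be the set of nodes that have $\nu$ as a prefix of at least one of their labels. Give the forest edge above $\nu$ the capacity $u_\nu=1$ if $\nu$ is a leaf, and otherwise
$$u_\nu=\frac1{\delta\tau_a}\sum_{e\text{ incident to }V_\nu}c_ey_e .$$
By Claim 2, a node lies in $O(\Lambda^3)$ sets $V_\nu$ in expectation, and the expected number of leaves is $O(n\Lambda^2)$. With (6), this gives
$$\mathbb E\sum_\nu u_\nu\,c(R_\nu)=O(\Lambda^3/\delta)=O(\Lambda^5).\tag{7}$$

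Now fix $A$, $B$, $\lambda$ and a unit flow as in (b). Let $A^*$ and $B^*$ be the sets of labels for $\lambda$ of the nodes in $A$ and $B$.

*Claim 3. With probability at least $1/8$, the capacities $u$ support a flow of value $1/8$ between $A^*$ and $B^*$.*

Call a flow path *good* if its price is at most 2 and both its ends are padded for $\lambda$. The average price is at most $c\cdot y=1$. By Markov's inequality and Claim 1, the expected flow on good paths is at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$.

Let $P$ be a good path with ends $v$ and $v'$. Any node reached along $P$ from $v$ at price at most $\delta\tau_a$ is within $d_{a',\lambda}$-distance $2\delta$ of $v$, for every $a'\ge a$. Its label for $\lambda$ thus has the same level-$a$ prefix as that of $v$. In particular, the labels of $v$ and $v'$ have the same root. Send the flow of $P$ along the forest path between these labels.

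Suppose this forest path uses the edge above a vertex $\nu$ of level $a\ge0$. By symmetry, assume that $\nu$ is a prefix of the label of $v$. It is not a prefix of the label of $v'$, so $c(P)>\delta\tau_a$. Take the shortest initial segment of $P$ with price above $\delta\tau_a$. All its nodes except possibly the last lie in $V_\nu$. So $P$ has price more than $\delta\tau_a$ on edges incident to $V_\nu$.

Summing over paths, the flow sent across this forest edge is at most $u_\nu$. A leaf edge carries at most 1. This proves the claim.

**Rounding the forest.** We use the following theorem of Garg, Konjevod and Ravi [14]. Given a rooted tree with $N$ vertices and capacities in $[0,1]$, one can sample a subtree containing the root, in which each edge appears with probability at most its capacity. Any set of leaves that can receive a unit flow from the root is reached with probability $\Omega(1/\log N)$.

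For each forest vertex $\nu$ and each power of two $q\in[1/(32n^3),1]$, independently *activate* $(\nu,q)$ with probability $q$. When it is activated, run this procedure $\Theta(\Lambda)$ times on the subtree rooted at $\nu$, with capacities $\min\{1,u/q\}$. Let $S$ be the union of the walks associated with all selected forest edges.

A forest edge has $O(\Lambda)$ ancestors, and there are $O(\Lambda)$ values of $q$. So it is selected with probability $O(\Lambda^3)$ times its capacity. Together with (7), this proves (5).

For (b), condition on the event in Claim 3, and take a flow of value $1/8$ as given there. Let $\xi_\nu$ be the flow on paths whose highest vertex is $\nu$. Vertices with $\xi_\nu\ge1/(16n^3)$ account for at least $1/16$ of flow. For each of them, take the power of two $q\in(\xi_\nu/2,\xi_\nu]$. The capacities $\min\{1,u/q\}$ support a unit flow from $\nu$ to $A^*$, and also one to $B^*$. If $(\nu,q)$ is activated, both sets are reached with probability at least $1/2$, for a large enough constant in the number of runs.

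By independence, $A^*$ is connected to $B^*$ with probability at least $1-e^{-1/64}$. The connecting forest path has at most $2(I+1)$ edges. Each of its vertices is a prefix of a label for $\lambda$, so $\lambda(\nu)\le\lambda$ along it. By (6), $S$ contains an $A$–$B$ path of length at most $8(I+1)\lambda/\delta=O(\Lambda^3)\lambda$. This proves (b).

**From prices to probabilities.** Start with weights $\omega_e=1$, and perform $M=\lceil n\ln n\rceil$ rounds. In each round, sample a set as above with prices $c_e=\omega_e/y_e$, and multiply $\omega_e$ by $1+1/(ny_e)$ for every sampled edge. Output the set from a uniformly random round. Property (b) holds for all prices,so it holds for the output.

By (5), each round multiplies the expectation of $\sum_e\omega_e$ by at most $1+\alpha_0/n$. If $e$ is sampled $N_e$ times, its final weight is at least $2^{N_e/(ny_e)}$. Jensen's inequality gives
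$$\frac{\ln2}{ny_e}\,\mathbb E N_e\le\ln n+\frac{\alpha_0M}n\le\frac{(1+\alpha_0)M}n .$$
Hence $\Pr[e\in S]=\mathbb E N_e/M=O(\alpha_0)\,y_e$, which is (a). □

## 3. Lower bounds for full protection.

We reduce from an auxiliary *switched path* problem. Its input is a graph $G_0$ with two distinguished nodes $a,b$. Each edge is either *priced* or a *switch*. There are $T$ scenarios, and each specifies which switches are on. A set $X$ of priced edges is feasible if, in every scenario, $X$ and the switches that are on contain an $a$–$b$ path. The goal is to minimize $|X|$. We consider only instances that have a feasible set.

### 3.1 Simulating switches.

Subdivide each switch $uv$ by a new node $w$. Add nodes $s,t$ and edges $sa$, $bt$. All edges so far have *rank* 0.

Regard all switches as initially on, and go through the scenarios $j=1,\dots,T$. For each switch $uv$ that changes state on entering scenario $j$, add four edges of rank $j$:

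- if it turns off, add two edges $sw$, one edge $ut$ and one edge $vt$;
- if it turns on, add two edges $wt$, one edge $su$ and one edge $sv$.

Let $G_j$ consist of the edges of rank at most $j$. The nodes $s$ and $t$ have the same degree $r_j$ in $G_j$, namely one plus twice the number of changes up to scenario $j$.

**Proposition 3.1** *Give the priced edges any capacities in $[0,1]$, and all other edges capacity 1. Then $G_j$ has an $s$–$t$ flow of value $r_j$ if and only if $G_0$ has a unit $a$–$b$ flow that avoids the switches that are off in scenario $j$.*

*Proof.* A flow of value $r_j$ saturates all edges at $s$ and at $t$. It therefore amounts to a flow in the subdivided graph $G_0$ with prescribed supplies. The supplies created by turning a switch off and then on again cancel. What remains is $+1$ at $a$, $-1$ at $b$, and, for each switch $uv$ that is off, $+2$ at its node $w$ and $-1$ at each of $u$ and $v$.

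The node $w$ has only two edges in the subdivided graph. Both must be saturated outwards, which exactly meets the supplies due to this switch. The rest of the flow is a unit $a$–$b$ flow on the other edges. The converse follows by reversing these steps. □

Define an FI instance on $G_T$, with $Z=T\,|E(G_T)|$. Priced edges have fixed cost 1, and all other edges have fixed cost 0. Edges of rank 0 have length 0, and edges of rank $j\ge1$ have length $Z^{2j-2T-1}$. For each $j$ there is a demand between $s$ and $t$, with requirement $r_j$ and value $\mathsf{dem}(j)=Z^{2T-2j}$. The instance has polynomial encoding length.

**Lemma 3.1** *A feasible set $X$ gives a buy-at-bulk solution of cost at most $|X|+1$. A buy-at-bulk solution of cost $C$ gives, in polynomial time, a feasible set of size at most $C$.*

*Proof.* Demand $j$ pays at most $1/Z$ in incremental cost on each edge of $G_j$, and at least $Z$ on any other edge.

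Given $X$, route each demand $j$ in $G_j$, using only priced edges in $X$. This is possible by Proposition 3.1 and flow integrality. The incremental costs total at most 1.

Conversely, if $C\ge Z$, take all priced edges. If $C<Z$, every demand $j$ is routed within $G_j$. By Proposition 3.1, the priced edges that are used form a feasible set. □

### 3.2 Hardness of approximation.

In minimum label cover, we are given a bipartite graph and a set of labels. Each edge $xy$, with $x$ on the left, carries a map $\pi_{xy}$ from labels to labels. We must assign a set of labels to each vertex so that, for every edge $xy$, some label $\sigma$ of $x$ has $\pi_{xy}(\sigma)$ among the labels of $y$. The goal is to minimize the total number of assigned labels. For every fixed $\gamma>0$, instances of size $n$ cannot be approximated within $2^{\log^{1-\gamma}n}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ [22, 25].

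Create a priced edge $p_{x\sigma}q_{x\sigma}$ for each vertex $x$, on either side, and each label $\sigma$. There is one scenario for each edge $xy$. The switches that are on in it are
$$a\,p_{x\sigma},\qquad q_{x\sigma}\,q_{y,\pi_{xy}(\sigma)},\qquad p_{y\sigma}\,b\qquad\text{for all labels }\sigma .$$
All other switches are off.

In this scenario, a simple $a$–$b$ path starts with $a,\ p_{x\sigma},\ q_{x\sigma},\ q_{y,\pi_{xy}(\sigma)}$ for some $\sigma$. Moving on to another node $q_{x\sigma'}$ leads only back to $a$. So the path must finish with $p_{y,\pi_{xy}(\sigma)},\ b$. Feasible sets of priced edges are therefore exactly the feasible label assignments. We apply Lemma 3.1, and absorb the polynomial growth in size by adjusting $\gamma$.

**Theorem 3.1** *For every fixed $\gamma>0$, edge-disjoint protected buy-at-bulk with non-uniform costs and arbitrary demands and requirements has no polynomial-time $2^{\log^{1-\gamma}n}$ approximation, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$. This holds even if all pairs have the same two endpoints.*

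The same reduction excludes randomized algorithms, under the randomized version of the assumption. Since $k\le n$, the ratio in Theorem 2.2 then cannot be improved to $\mathrm{polylog}(n/\epsilon)$.

### 3.3 Integrality gap.

**Theorem 3.2** *For arbitrarily large $k$, the relaxation* LP *has integrality gap $\Omega(\sqrt{k/\log k})$, on instances of size polynomial in $k$ in which all pairs have the same two endpoints.*

*Proof.* Let $q=2^R$ with $R\ge2$. Take $R$ layers, each consisting of $q$ disjoint priced edges with a left and a right end. Join $a$ to all left ends in the first layer, and $b$ to all right ends in the last layer, by switches that are always on. Between the right ends of each layer and the left ends of the next, place a complete bipartite graph of switches.

There are $q$ independent random scenarios. Each turns on an independent, uniformly random perfect matching between each two consecutive layers. A scenario thus has $q$ internally disjoint $a$–$b$ paths, and no other $a$–$b$ paths. By Proposition 3.1, setting $x_e=1/q$ on priced edges and $x_e=1$ elsewhere gives a solution of LP of cost at most $R+1$.

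Let $X$ have at most $qR/16$ priced edges, and let $p_j$ be the fraction of layer $j$ that it contains. By the inequality of arithmetic and geometric means, the probability that $X$ completes a path in a given scenario is at most
$$q\prod_jp_j\le q\,16^{-R}=8^{-R}.$$
There are at most $2^{qR}$ sets $X$, and $2^{qR}8^{-qR}<1$. So for some choice of scenarios, every feasible set has more than $qR/16$ edges. By Lemma 3.1, the gap is at least $q/32$.

The number of state changes is at least $q$ and at most $q^2R+q\cdot2qR$. Hence $q\le k=O(q^2\log q)$, and the theorem follows. □

## 4. Conclusions.

With non-uniform costs and arbitrary demands, edge-disjoint protection behaves differently from both survivable network design and unprotected buy-at-bulk. Any fixed fraction below one of the required paths can be supplied at poly-logarithmic cost, while supplying all of them is as hard as label cover.

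Three questions remain. First, the dependence of the integrality gap on $k$ lies between $\sqrt k$ and $k$, up to logarithmic factors. Second, our lower bounds use both unequal requirements and exponentially varying demands. We do not know whether the exact problem has a poly-logarithmic approximation when either feature is absent. Third, our bound for node-disjoint paths depends on the maximum degree, because Lemma 2.1 controls congestion only on edges. It would be interesting to remove this dependence.

## References

[1] M. Andrews, *Hardness of buy-at-bulk network design*, Proceedings of IEEE FOCS, 2004, pp. 115–124.

[2] S. Antonakopoulos, C. Chekuri, B. Shepherd, and L. Zhang, *Buy-at-bulk network design with protection*, Mathematics of Operations Research **36** (2011), 71–87.

[3] B. Awerbuch and Y. Azar, *Buy-at-bulk network design*, Proceedings of IEEE FOCS, 1997, pp. 542–547.

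[4] G. Călinescu, H. Karloff, and Y. Rabani, *Approximation algorithms for the 0-extension problem*, Proceedings of ACM-SIAM SODA, 2001.

[5] P. Chalermsook, F. Grandoni, and B. Laekhanukit, *On survivable set connectivity*, Proceedings of ACM-SIAM SODA, 2015.

[6] C. Chekuri, M. T. Hajiaghayi, G. Kortsarz, and M. R. Salavatipour, *Approximation algorithms for nonuniform buy-at-bulk network design*, SIAM Journal on Computing **39** (2010), 1772–1798.

[7] C. Chekuri and R. Jain, *Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing*, Proceedings of ESA, 2024; arXiv:2404.16725.

[8] C. Chekuri and R. Jain, *A polylogarithmic approximation for buy-at-bulk network design with protection*, 2026.

[9] C. Chekuri and N. Korula, *Single-sink network design with vertex connectivity requirements*, Proceedings of FSTTCS, 2008.

[10] Q. Chen, B. Laekhanukit, C. Liao, and Y. Zhang, *Survivable network design revisited: Group-connectivity*, Proceedings of IEEE FOCS, 2022.

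[11] J. Chuzhoy, A. Gupta, J. Naor, and A. Sinha, *On the approximability of some network design problems*, ACM Transactions on Algorithms **4** (2008), Article 23.

[12] A. Filtser and G. Zuzic, *Trees with benefits: Stochastic hop-constrained Ramsey-type embeddings with logarithmic expected distortion*, arXiv:2612.11460, 2026.

[13] S. Forster, G. Goranci, and M. Henzinger, *Dynamic maintenance of low-stretch probabilistic tree embeddings with applications*, Proceedings of ACM-SIAM SODA, 2021.

[14] N. Garg, G. Konjevod, and R. Ravi, *A polylogarithmic approximation algorithm for the group Steiner tree problem*, Journal of Algorithms **37** (2000), 66–84.

[15] I. Gholami and M. T. Hajiaghayi, *Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap*, arXiv:2611.06894, 2026.

[16] A. Gupta, R. Krishnaswamy, and R. Ravi, *Tree embeddings for two-edge-connected network design*, Proceedings of ACM-SIAM SODA, 2010.

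[17] B. Haeupler, D. E. Hershkowitz, and G. Zuzic, *Tree embeddings for hop-constrained network design*, Proceedings of ACM STOC, 2021.

[18] M. T. Hajiaghayi and S. Seddighin, *Online survivable network design with arbitrarily small connectivity loss*, arXiv:2611.16521, 2026.

[19] K. Jain, *A factor 2 approximation algorithm for the generalized Steiner network problem*, Combinatorica **21** (2001), 39–60.

[20] D. R. Karger, *Random sampling in cut, flow, and network design problems*, Mathematics of Operations Research **24** (1999), 383–413.

[21] D. R. Karger and C. Stein, *A new approach to the minimum cut problem*, Journal of the ACM **43** (1996), 601–640.

[22] G. Kortsarz, *On the hardness of approximating spanners*, Algorithmica **30** (2001), 432–450.

[23] G. Kortsarz, R. Krauthgamer, and J. R. Lee, *Hardness of approximation for vertex-connectivity network design problems*, SIAM Journal on Computing **33** (2004), 704–720.

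[24] H. Räcke, *Optimal hierarchical decompositions for congestion minimization in networks*, Proceedings of ACM STOC, 2008.

[25] R. Raz, *A parallel repetition theorem*, SIAM Journal on Computing **27** (1998), 763–803.
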